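# LOWER BOUNDS AND OPTIMAL EVALUATION COMPLEXITY OF EXACT PENALTY METHODS WITH AN ACTIVITY TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected exact penalty methods build their steps from the derivatives of only those constraints that are violated or lie within an activity tolerance $\varepsilon$ of zero. We determine the cost of this restriction. We consider smooth nonconvex problems with bounded constraint gradients, bounded Lagrangian Hessians and a bounded initial gap, allowing any number of variables and constraints. We prove that finding a first-order point of the $\ell_1$-penalty function, with stationarity tolerance $\tau$ and activity tolerance $\varepsilon$, takes $\Theta(\tau^{-2}+\tau^{-4/3}\varepsilon^{-2/3})$ evaluations in the worst case. The lower bound holds for all deterministic and randomized methods with this information, even if they receive all constraint values and derivatives of every order. For deterministic methods, it holds with affine constraints satisfying the linear independence constraint qualification everywhere. An accelerated trust region algorithm attains the bound. As a consequence, the algorithm of Ahmadzadeh and Mahdavi-Amiri needs $\Omega(\tau^{-8/3})$ evaluations in the worst case to reach stationarity $\tau$ and constraint accuracy $\tau^2$, whereas $\mathscr O(\tau^{-2})$ evaluations suffice with an activity tolerance of order $\tau$.

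**Keywords.** Activity tolerance; Evaluation complexity; Exact penalty function; Lower bound; Trust region.

## 1. INTRODUCTION

An algorithm for an inequality constrained nonlinear optimization problem (NLP) has to decide which constraints enter its local model. Successive linear-quadratic programming methods [3] linearize all of them. Projected exact penalty methods leave out every constraint whose value exceeds an activity tolerance $\varepsilon$, which makes their iterations cheaper.

The second approach was developed by Coleman and Conn [9], and was carried over to constrained least squares problems by Mahdavi-Amiri and Bartels [15] and Ansari and Mahdavi-Amiri [2]. Recently, Ahmadzadeh and Mahdavi-Amiri [1] gave a trust region-line search version for general NLPs. Their algorithm keeps $\varepsilon$ below the square of the trust region radius, and lowers it further until only the exactly active constraints count as active. Their global result, [1, Theorem 3.1], comes without a rate. This raises the question of which rates are possible for their algorithm, or for any other algorithm with a small activity tolerance.

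With the full Jacobian, Cartis, Gould and Toint [7] showed that $\mathscr O(\tau^{-2})$ evaluations give a $\tau$-stationary point of an exact penalty function. Carmon, Duchi, Hinder and Sidford [4] proved that this order is necessary even without constraints. Lower bounds are also known when the constraints are accessed through matrix-vector products [14] or projections [19]. For nonsmooth black-box functions, Li and Pan [13] obtained the order $\tau^{-4}$ in the weakly convex case, and Kornowski [11] treated the Lipschitz case.

The two works closest to ours concern convex problems. Carmon et al. [6] showed that, up to logarithms, $(R/r)^{2/3}$ queries are necessary and sufficient when each query reveals the function on a ball of radius $r$ and the minimizer lies within distance $R$. Kornowski and Shamir [12] gave a lower bound for linear feasibility when each query returns all residuals and one row of the matrix.

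Here, we find the evaluation complexity of nonconvex NLPs as a function of the activity tolerance. Let the constraint gradients have norm at most one, let $\kappa$ bound the Hessian of the Lagrangian for multipliers in $[0,1]$, and let $\Delta$ bound the initial gap. Suppose that we seek a first-order point of the penalty function with stationarity tolerance $\tau$ and constraint tolerance $\gamma$. If $\kappa\Delta/\tau^2$ exceeds an absolute constant, then the optimal number of evaluations has the order

$$\frac{\kappa\Delta}{\tau^2}+\frac{\kappa^{1/3}\Delta}{\tau^{4/3}\max\{\varepsilon,\gamma\}^{2/3}}, \tag{1.1}$$

apart from an additive term $\mathscr O(\log(\varepsilon/\gamma))$ in the upper bound when $\gamma<\varepsilon$. The worst case is taken over all numbers of variables and constraints. Thus, when accurate constraint values are wanted, the activity tolerance has to be comparable to the natural step length $\tau/\kappa$ in order to retain the order $\tau^{-2}$. We also show that, for deterministic methods seeking approximate KKT points, the second term of (1.1) is already forced by nonconvex quadratic programs whenever it is the dominant term.

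The main new ingredient is a problem with a separable objective function and a chain of difference constraints. The chain is hidden by the resisting oracle of Nemirovski and Yudin [17] and by the random rotation and soft projection arguments of [4, 18]. Our algorithm adapts known tools: a proximal outer loop (see, e.g., [10]), the acceleration of [6, 16], and the momentum damping of [5].

In Section 2, we define the class of methods and present our algorithm. The upper bound is proved in Section 3 and the lower bounds in Section 4. In Section 5, we combine them and apply them to the algorithm of [1]. Section 6 contains our conclusions.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The zero vector is $\mathbf 0$, and $\partial$ denotes the subdifferential of a convex function. The constants hidden in $\mathscr O$, $\Omega$ and $\Theta$ never depend on the numbers of variables and constraints.

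## 2. ALGORITHM

We consider the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\quad i=1,\dots,m, \tag{NLP}$$

with $x\in\mathbb R^n$. Its Lagrangian is $\mathscr L(x,y):=f(x)-\sum_i y_ic_i(x)$, and its constraint violation is $h(x):=\sum_i\max\{-c_i(x),0\}$. A fixed penalty parameter $\mu$ in $\mu f+h$ can be absorbed in $f$, so we work with

$$p(x):=f(x)+h(x)=\max_{y\in[0,1]^m}\mathscr L(x,y). \tag{2.1}$$

**Definition 2.1.** Let $\tau>0$ and $\gamma\ge0$. A point $x$ is *$(\tau,\gamma)$-critical* if there is $y\ge\mathbf 0$ such that

$$\|\nabla_x\mathscr L(x,y)\|\le\tau,\qquad y_i=0\ \text{ if } c_i(x)>\gamma,\qquad y_i\ge1\ \text{ if } c_i(x)<-\gamma. \tag{2.2}$$

It is a *$(\tau,\gamma)$-first-order point* of $p$ if (2.2) holds for some $y\in[0,1]^m$. It is a *$(\tau,\gamma)$-KKT point* if it is $(\tau,\gamma)$-critical and $c_i(x)\ge-\gamma$ for all $i$.

The first-order points satisfy the conditions (2.1)–(2.2) of [1] up to the two tolerances. Criticality is the weakest of the three notions, and it becomes weaker as $\gamma$ grows. It also covers methods that decrease the penalty parameter. Indeed, for $\mu\in(0,1]$, dividing the multipliers by $\mu$ shows that a $(\mu\tau,\gamma)$-first-order point of $\mu f+h$ is $(\tau,\gamma)$-critical.

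**Definition 2.2.** Let $\varepsilon\ge0$. A *query* at $x$ returns

- the values $f(x),c_1(x),\dots,c_m(x)$, and
- all existing derivatives at $x$, of every order, of $f$ and of each $c_i$ with $c_i(x)\le\varepsilon$.

An *$\varepsilon$-active method* generates points $x_0=\mathbf 0,x_1,x_2,\dots$, where $x_k$ is a measurable function of $n$, $m$ and the replies to the queries at $x_0,\dots,x_{k-1}$. A *randomized* method may also use a random seed. Trial points and the output are counted among the $x_k$, and a method that stops repeats its last point.

No restriction is placed on memory, step lengths or arithmetic. A method whose activity tolerance varies but never exceeds $\varepsilon$ is $\varepsilon$-active.

Now, we describe an $\varepsilon$-active method for $\varepsilon>0$. It uses a curvature bound $\kappa>0$, specified in Assumption 3.2. Given a center $\bar x$, let

$$F(x):=p(x)+\kappa\|x-\bar x\|^2 .$$

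One query at $x$ provides the convex model

$$\begin{aligned}\check F(d;x):={}&f(x)+\nabla f(x)^Td+\sum_{i:\,c_i(x)\le\varepsilon}\max\{-c_i(x)-\nabla c_i(x)^Td,\,0\}\\&+\kappa\|x-\bar x\|^2+2\kappa(x-\bar x)^Td .\end{aligned}$$

For $\omega>0$, the step $d$ is the solution of

$$\min_d\ \check F(d;x)+\frac\omega2\|d\|^2\quad\text{s.t.}\quad\|d\|\le\varepsilon. \tag{TR}$$

This convex subproblem satisfies Slater's condition, so there is a multiplier $\nu\ge0$ with

$$-(\omega+\nu)d\in\partial\check F(d;x),\qquad \nu(\varepsilon-\|d\|)=0. \tag{2.3}$$

The steps are grouped into cycles. Each cycle is an accelerated method whose update is damped when the trust region is binding.

---

**Algorithm 1** An accelerated $\varepsilon$-active trust region algorithm.

**Parameters:** $\kappa,\tau,\gamma,\varepsilon>0$.

1. Set $G\leftarrow\tau^2/(32\kappa)$ and $\bar x\leftarrow\mathbf 0$, and query $\bar x$.
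2. Set $w\leftarrow\mathrm{Cycle}(\bar x,G)$. If $F(w)\le F(\bar x)-G/2$, then set $\bar x\leftarrow w$, which redefines $F$, and repeat this step.
3. While $G>\kappa\gamma^2/2$, set $w\leftarrow\mathrm{Cycle}(w,G)$ and then $G\leftarrow G/2$.
4. Return $w$.

**Procedure** $\mathrm{Cycle}(w,G)$:

- Set $J\leftarrow\max\{3,\lceil(2G/(\kappa\varepsilon^2))^{1/3}\rceil\}$, $\omega\leftarrow\kappa J^2$, $w_0\leftarrow w$ and $v_0\leftarrow w$.
- For $j=0,\dots,3J-1$:
  - query $x:=w_j+(v_j-w_j)/J$, and compute $d$ and $\nu$ from (TR);
  - set $\theta\leftarrow\omega/(\omega+\nu)$, $w_{j+1}\leftarrow(1-\theta)w_j+\theta(x+d)$ and $v_{j+1}\leftarrow v_j+Jd$;
  - query $w_{j+1}$.
- Return a point among $w_0,\dots,w_{3J}$ with the least value of $F$.

---

## 3. UPPER BOUND

Here, we bound the number of queries made by Algorithm 1. We denote by $\mathscr P(\kappa,\Delta)$ the class of problems, with arbitrary $n$ and $m$, satisfying the following assumptions.

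**Assumption 3.1.** The functions $f$ and $c_i$ are twice continuously differentiable on $\mathbb R^n$, and $\|\nabla c_i(x)\|\le1$ for all $x$ and $i$.

**Assumption 3.2.** We have $\|\nabla^2_{xx}\mathscr L(x,y)\|\le\kappa$ for all $x\in\mathbb R^n$ and $y\in[0,1]^m$.

**Assumption 3.3.** We have $p(\mathbf 0)-\inf_x f(x)\le\Delta$.

For $y\in[0,1]^m$, the Hessian of $F_y(x):=\mathscr L(x,y)+\kappa\|x-\bar x\|^2$ lies between $\kappa I$ and $3\kappa I$. By (2.1), $F=\max_yF_y$, so $F$ is $\kappa$-strongly convex. We write $x^*$ for its minimizer and $F^*:=F(x^*)$.

The first lemma gives the basic estimate for one step.

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\omega\ge6\kappa$. Let $d$ solve (TR) with multiplier $\nu$, and put $\theta=\omega/(\omega+\nu)$. Then, for all $x'\in\mathbb R^n$,*

$$\theta F(x+d)\le\theta F(x')+\omega d^T(x'-x)-\tfrac34\omega\|d\|^2. \tag{3.1}$$

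*Proof.* Let $\ell(s):=\max_{y\in[0,1]^m}\{F_y(x)+\nabla F_y(x)^Ts\}$. The bounds on the Hessians give

$$\ell(s)\le F(x+s)\le\ell(s)+\tfrac32\kappa\|s\|^2 .$$

The model $\check F(s;x)$ is obtained from $\ell(s)$ by omitting the terms $\max\{-c_i(x)-\nabla c_i(x)^Ts,0\}$ with $c_i(x)>\varepsilon$. These terms are nonnegative, and by Assumption 3.1 they vanish when $\|s\|\le\varepsilon$. Hence, using (2.3),

$$\begin{aligned}F(x')&\ge\check F(x'-x;x)\ge\check F(d;x)-(\omega+\nu)d^T(x'-x-d)\\&\ge F(x+d)-\tfrac32\kappa\|d\|^2-(\omega+\nu)d^T(x'-x)+(\omega+\nu)\|d\|^2 .\end{aligned}$$

Multiplying by $\theta$ and using $\frac32\kappa\theta\le\omega/4$, we obtain (3.1). □

The next lemma shows that a cycle either decreases $F$ by $G/2$ or halves the optimality gap.

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold. The point $w^+$ returned by $\mathrm{Cycle}(w,G)$ satisfies*

$$F(w^+)\le F(w)-\tfrac12\min\{G,\,F(w)-F^*\}.$$

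*Proof.* Let $D:=\min\{G,F(w)-F^*\}$. We may assume that $D>0$. Choose $u$ on the segment from $w$ to $x^*$ with $F(u)=F(w)-D$. Since $u$ minimizes $F$ on the segment from $w$ to $u$, strong convexity gives $\frac\kappa2\|w-u\|^2\le D$. Define

$$E(\cdot):=F(\cdot)-F(u),\qquad\Phi_j:=E(w_j)+\frac\kappa2\|v_j-u\|^2,$$

so that $\Phi_0\le2D$.

At step $j$, we have $\omega=\kappa J^2\ge9\kappa$, and we apply (3.1) with $x'=w_j+(u-w_j)/J$. Here $x'-x=(u-v_j)/J$, and $E(x')\le(1-1/J)E(w_j)$ by convexity. Therefore,

$$\begin{aligned}E(w_{j+1})&\le(1-\theta)E(w_j)+\theta E(x+d)\\&\le\Big(1-\frac\theta J\Big)E(w_j)+\kappa Jd^T(u-v_j)-\frac34\kappa J^2\|d\|^2 .\end{aligned}$$

Adding the identity

$$\frac\kappa2\|v_{j+1}-u\|^2=\frac\kappa2\|v_j-u\|^2-\kappa Jd^T(u-v_j)+\frac\kappa2J^2\|d\|^2,$$

we arrive at

$$\Phi_{j+1}\le\Phi_j-\frac\theta JE(w_j)-\frac\kappa4J^2\|d\|^2. \tag{3.2}$$

Suppose that $E(w_j)>D/2$ for all $j\le3J$. If $\theta=1$, then (3.2) gives a decrease of at least $D/(2J)$. If $\theta<1$, then $\|d\|=\varepsilon$ by (2.3), and the decrease is at least $\kappa J^2\varepsilon^2/4\ge G/(2J)\ge D/(2J)$. Thus, $E(w_{3J})\le\Phi_{3J}\le2D-3D/2=D/2$, a contradiction. □

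We can now prove the upper bound.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, let $\tau,\gamma,\varepsilon>0$, and put $\xi:=(\tau/(\kappa\varepsilon))^{2/3}$. Algorithm 1 stops after*

$$\mathscr O\left(\Big(1+\frac{\kappa\Delta}{\tau^2}\Big)(1+\xi)+\log\Big(1+\frac\tau{\kappa\gamma}\Big)\right)$$

*queries, where the hidden constant is absolute. Its output is a $(\tau,\gamma)$-first-order point of $p$, and lies within distance $\gamma$ of a $(\tau,0)$-first-order point of $p$.*

*Proof.* Let $G_0:=\tau^2/(32\kappa)$. A cycle with $G=2^{-j}G_0$ makes $6J\le6(3+2^{-j/3}\xi)$ queries. Each change of the center decreases $p(\bar x)$ by at least $G_0/2$, because $p(w)\le F(w)$ and $F(\bar x)=p(\bar x)$. Since $p\ge\inf f$, step 2 runs at most $1+64\kappa\Delta/\tau^2$ cycles. Step 3 runs $L\le2\log_2(1+\tau/(\kappa\gamma))$ cycles, which together make at most $18L+30\xi$ queries. This proves the bound.

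When step 2 ends, Lemma 3.2 implies that $F(\bar x)-F^*<G_0$. The same lemma shows that $F(w)-F^*\le G$ holds at the start of step 3 and after each of its passes. By strong convexity, the output satisfies

$$\|\bar x-x^*\|\le\frac\tau{4\kappa},\qquad\|w-x^*\|\le\min\Big\{\frac\tau{4\kappa},\gamma\Big\}.$$

Since $\mathbf 0\in\partial F(x^*)$, there is $y\in[0,1]^m$, with $y_i=0$ if $c_i(x^*)>0$ and $y_i=1$ if $c_i(x^*)<0$, such that

$$\nabla_x\mathscr L(x^*,y)=-2\kappa(x^*-\bar x).$$

This vector has norm at most $\tau/2$, so $x^*$ is a $(\tau,0)$-first-order point. Moreover, $\|\nabla_x\mathscr L(w,y)\|\le3\tau/4$ by Assumption 3.2, and $|c_i(w)-c_i(x^*)|\le\gamma$ by Assumption 3.1. Hence, $(w,y)$ satisfies (2.2). □

## 4. LOWER BOUNDS

Here, we construct problems that are hard for every $\varepsilon$-active method. The parameters are fixed throughout the section as follows.

**Assumption 4.1.** The positive numbers $\kappa,\Delta,\tau,\varepsilon$ satisfy $\kappa\varepsilon\le\tau$ and $\kappa\Delta\ge10^4\tau^2$.

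Let $\xi=(\tau/(\kappa\varepsilon))^{2/3}\ge1$, and let $T$ be the least multiple of $4$ exceeding $12^{2/3}\xi$. Define

$$a:=T\varepsilon,\qquad W:=\lfloor3\tau\sqrt T\rfloor+1,\qquad N:=\Big\lfloor\frac\Delta{2\kappa a^2}\Big\rfloor,\qquad K:=\lfloor N/4\rfloor .$$

Then

$$\kappa a\sqrt T>12\tau,\qquad W>3\tau\sqrt T. \tag{4.1}$$

Also, $T\le10\xi$ and $\kappa^2\varepsilon^2=\tau^2/\xi^3$, so that $\Delta/(2\kappa a^2)\ge\kappa\Delta\xi/(200\tau^2)\ge5T$. Consequently,

$$T\le\frac N4,\qquad N\ge\frac\Delta{4\kappa a^2},\qquad K\ge\Big\lfloor\frac{\kappa^{1/3}\Delta}{800\,\tau^{4/3}\varepsilon^{2/3}}\Big\rfloor. \tag{4.2}$$

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $|\psi'|\le2$, such that $\psi=0$ on $[-1,1]\cup[5,\infty)$ and $\psi=1$ on $(-\infty,-2]\cup[2,4]$. Let

$$\phi(t):=-\frac{\kappa a}2\int_0^t\psi(s/a)\,ds .$$

Fix distinct numbers $b_1,\dots,b_W\in[2\varepsilon,3\varepsilon]$ with $b_1=2\varepsilon$. Given a matrix $U=[u_1\ \cdots\ u_N]\in\mathbb R^{n\times N}$ with orthonormal columns, we use the coordinates

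$$z_0:=4a,\qquad z_i=z_i(x):=4\varepsilon\max\{T-i,0\}+u_i^Tx\quad(i\ge1).$$

The hard problem is

$$\begin{aligned}\min_x\ \ &f(x):=\sum_{i=1}^N\phi(z_i)\\ \text{s.t.}\ \ &c_{il}(x):=\tfrac12(z_i-z_{i-1})+b_l\ge0,\qquad1\le i\le N,\quad1\le l\le W.\end{aligned}\tag{P$_U$}$$

The constraints force a feasible sequence $z_i$ to take of the order of $T$ indices to descend from $4a$ to $0$. The objective function pushes this front upwards, with a gradient whose norm is of order $\kappa a\sqrt T$. By (4.1), no such point is critical. However, a query advances the front by only one index, and each index is worth at most $2\kappa a^2$ in the objective function. The following lemmas make this precise.

**Lemma 4.1.** *Problem $(\mathrm P_U)$ belongs to $\mathscr P(\kappa,\Delta)$, the point $\mathbf 0$ is feasible, and the linear independence constraint qualification (LICQ) holds at every point. If $\kappa\varepsilon\ge10^3\tau^4$, then all its constraint gradients are linearly independent.*

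*Proof.* With $u_0:=\mathbf 0$, the constraint gradients are $\frac12(u_i-u_{i-1})$. Together with $|\phi''|\le\kappa$, this gives Assumptions 3.1 and 3.2. At $x=\mathbf 0$, we have $z_i\ge0$ and $z_{i-1}-z_i\le4\varepsilon$, so $h(\mathbf 0)=0$ and $f(\mathbf 0)\le0$. Since $\phi\ge-2\kappa a^2$, we have $f\ge-\Delta$, and Assumption 3.3 follows.

The $N$ vectors $u_i-u_{i-1}$ are linearly independent. Since the $b_l$ are distinct, at most one $c_{il}$ vanishes for each $i$, and so LICQ holds. Finally, if $\kappa\varepsilon\ge10^3\tau^4$, then $\xi\le1/(100\tau^2)$. In this case, $9\tau^2T<1$ and $W=1$. □

The next lemma is the key step. It excludes all critical points, feasible or not, at which the front has not reached the end of the chain.

**Lemma 4.2.** *Every $(\tau,\varepsilon)$-critical point of $(\mathrm P_U)$ satisfies $z_i\ge2a$ for $i=1,\dots,N$.*

*Proof.* Let $y$ satisfy (2.2) with $\gamma=\varepsilon$. Put $\Lambda_i:=\frac12\sum_ly_{il}$ and $\Lambda_{N+1}:=0$. From (2.2) and $2\varepsilon\le b_l\le3\varepsilon$, we have

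$$\Lambda_i>0\ \Rightarrow\ z_{i-1}-z_i\ge2\varepsilon,\qquad\quad z_{i-1}-z_i>8\varepsilon\ \Rightarrow\ \Lambda_i\ge W/2. \tag{4.3}$$

The component of $\nabla_x\mathscr L(x,y)$ along $u_i$ is

$$r_i:=\phi'(z_i)-\Lambda_i+\Lambda_{i+1}.$$

Suppose that the assertion is false. We choose three indices $j\le k\le q$:

- $k$ is the first index with $z_k<2a$;
- $j$ is the last index in $\{1,\dots,k\}$ for which $z_{j-1}\ge4a$ or $z_{j-1}-z_j>8\varepsilon$; it exists because $z_0=4a$;
- $q$ is the first index in $\{k,\dots,N\}$ with $\Lambda_{q+1}=0$.

For $j\le i<k$, we have $2a\le z_i<4a$. By (4.3), the sequence $z_k,\dots,z_q$ decreases by at least $2\varepsilon$ at each step. Hence, at most $2T$ of its terms lie in $(-2a,2a)$, and the others are at most $-2a$.

Let $M$ be the number of indices $i\in\{j,\dots,q\}$ with $|z_i|\ge2a$. Then $M\ge k-j$ and $q-j+1\le M+2T$. For these $M$ indices, $\phi'(z_i)=-\kappa a/2$, and $\phi'\le0$ everywhere. The Cauchy–Schwarz inequality gives

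$$-\sum_{i=j}^qr_i\le\tau\sqrt{q-j+1}. \tag{4.4}$$

The multipliers telescope in this sum, and so

$$\Lambda_j+\frac{\kappa a}2M\le\tau\sqrt{M+2T}. \tag{4.5}$$

If $M\ge T/4$, then the right-hand side of (4.5) is at most $3\tau\sqrt M$. This gives $\kappa a\sqrt T\le2\kappa a\sqrt M\le12\tau$, contrary to (4.1).

Therefore, $M+1\le T/4$. Now, (4.5) and (4.1) give $\Lambda_j\le\frac32\tau\sqrt T<W/2$, and hence $z_{j-1}-z_j\le8\varepsilon$ by (4.3). By the choice of $j$, it follows that $z_{j-1}\ge4a$, and that $z_{i-1}-z_i\le8\varepsilon$ for $j\le i\le k$. Thus,

$$2a<z_{j-1}-z_k\le8\varepsilon(k-j+1)\le8\varepsilon(M+1). \tag{4.6}$$

Since $8\varepsilon(M+1)\le2T\varepsilon=2a$, this is a contradiction. □

The following lemma shows that a query exposes at most one new column of $U$.

**Lemma 4.3.** *Let $T\le t<N$, and suppose that $|u_i^Tx|\le\varepsilon/2$ for $t<i\le N$. Then the reply to a query of $(\mathrm P_U)$ at $x$ is determined by $U^Tx$ and $u_1,\dots,u_{t+1}$.*

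*Proof.* All function values are determined by $U^Tx$. For $i>t$, we have $|z_i|\le\varepsilon/2<a$, so $\phi$ vanishes near $z_i$. Hence, the derivatives of $f$ involve only $u_1,\dots,u_t$. For $i>t+1$, we have $c_{il}(x)\ge3\varepsilon/2$, so no derivative of $c_{il}$ is returned. The remaining constraints involve only $u_1,\dots,u_{t+1}$. □

Next, we choose $U$ so that the points generated by a given method satisfy

$$|u_i^Tx_k|\le\varepsilon/2\qquad\text{for }0\le k\le K\text{ and }T+k<i\le N. \tag{4.7}$$

**Lemma 4.4.** *Let an $\varepsilon$-active method be applied to $(\mathrm P_U)$.*

(a) *If the method is deterministic, then (4.7) holds for some $U$ with $n=2N$.*

(b) *If the method is randomized and $\|x_k\|\le R$ for all $k$, where $R$ does not depend on $n$, then there are $n$ and $U$ for which (4.7) holds with probability at least $3/4$.*

*Proof.* (a) We build an orthonormal basis $u_1,\dots,u_{2N}$ during the run, starting with arbitrary orthonormal vectors $u_1,\dots,u_T$. When the method presents $x_k$, with $0\le k\le K$, we first add a vector $u_{N+k+1}$ so that $x_k$ lies in the span of the vectors chosen so far. We then add an arbitrary further vector $u_{T+k+1}$.

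All vectors added after $u_{N+k+1}$ are orthogonal to $x_k$. Thus, $U^Tx_k$ is already fixed. By Lemma 4.3 with $t=T+k$, the reply at $x_k$ does not depend on later choices, and it determines $x_{k+1}$. After stage $K$, we complete the basis arbitrarily. The inner products in (4.7) are then zero.

(b) Choose $n$ so large that $\sigma:=2N/\sqrt{n-N}$ satisfies $\sigma\le1/2$ and $2\sigma R\le\varepsilon/2$. Draw $U$ from the rotation invariant distribution. By Fubini's theorem, it is enough to fix the seed and to prove that (4.7) has probability at least $3/4$ with respect to $U$. We replace all points after the first violation of (4.7) by $\mathbf 0$, which does not change this event.

Define recursively

$$S_k:=\operatorname{span}\{u_1,\dots,u_{T+k},v_0,\dots,v_{k-1}\},$$

where $v_k$ is a unit vector orthogonal to $S_k$ with $x_k\in S_k+\mathbb Rv_k$, selected by a fixed measurable rule. Let $\mathscr F_k$ be the $\sigma$-algebra generated by $u_1,\dots,u_{T+k}$ and $U^Tv_0,\dots,U^Tv_{k-1}$. By induction and Lemma 4.3, $x_k$ and $v_k$ are $\mathscr F_k$-measurable, and $U^Tx_k$ is $\mathscr F_{k+1}$-measurable.

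If an orthogonal matrix $Q$ fixes $S_k$ pointwise, then replacing $U$ by $QU$ changes none of the quantities generating $\mathscr F_k$. Conditioning on these quantities one at a time, we see that the conditional law of $U$ given $\mathscr F_k$ is invariant under all such $Q$. Hence, the component of each $u_i$ orthogonal to $S_k$ is conditionally isotropic. Since $\dim S_k\le T+2K\le N$,

$$\mathbb E\,(u_i^Tv_k)^2\le\frac1{n-N}.$$

For $V:=[v_0\ \cdots\ v_K]$, this yields $\mathbb E\|U^TV\|_F^2\le\sigma^2/4$. By Markov's inequality, $\|U^TV\|\le\sigma$ with probability at least $3/4$.

On this event, write $x_k=U\alpha+V\beta$, where $\alpha_i=0$ for $i>T+k$. The columns of $V$ are orthonormal, so

$$R^2\ge\|\alpha\|^2+\|\beta\|^2-2\sigma\|\alpha\|\|\beta\|\ge(1-\sigma^2)\|\beta\|^2 .$$

For $i>T+k$, we conclude that $|u_i^Tx_k|=|u_i^TV\beta|\le2\sigma R\le\varepsilon/2$. □

We now state the main lower bound. It shows that the early points of the run are not even close to a critical point.

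**Theorem 4.1.** *Let Assumption 4.1 hold. For every deterministic $\varepsilon$-active method, there is a problem in $\mathscr P(\kappa,\Delta)$ with a $C^\infty$ objective function, affine constraints, a feasible starting point and LICQ at every point, on which every $x_k$ with*

$$k\le\frac{\kappa^{1/3}\Delta}{800\,\tau^{4/3}\varepsilon^{2/3}} \tag{4.8}$$

*is at distance at least $\frac12\sqrt{\Delta/\kappa}$ from all $(\tau,\varepsilon)$-critical points. The same holds with probability at least $3/4$ for every randomized $\varepsilon$-active method whose points are bounded independently of $n$. If $\kappa\varepsilon\ge10^3\tau^4$, then all constraint gradients of the problem are linearly independent.*

*Proof.* Take $(\mathrm P_U)$ with $U$ from Lemma 4.4. Its stated properties follow from Lemma 4.1. By (4.2), condition (4.8) implies that $k\le K$ and $T+k\le N/2$. By (4.7), at least $N/2$ of the coordinates $z_1(x_k),\dots,z_N(x_k)$ are then at most $\varepsilon/2\le a/2$. By Lemma 4.2, the squared distance from $x_k$ to any $(\tau,\varepsilon)$-critical point is at least

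$$\frac N2\Big(\frac{3a}2\Big)^2\ge\frac{9\Delta}{32\kappa}>\frac\Delta{4\kappa}.\qquad\square$$

A randomized method with unbounded queries can expose every nonconstant affine constraint by moving far in both directions along a random line. Nonlinear constraints remove this possibility, as the next theorem shows.

**Theorem 4.2.** *Let Assumption 4.1 hold. For every randomized $\varepsilon$-active method, there is a problem in $\mathscr P(2\kappa,\Delta)$ with $C^\infty$ data on which, with probability at least $3/4$, no $x_k$ satisfying (4.8) is a $(\tau/2,\varepsilon)$-first-order point of the penalty function.*

*Proof.* For $(\mathrm P_U)$ and $y\in[0,1]^m$, we have $\|\nabla_x\mathscr L(x,y)\|\le\Gamma:=\sqrt N(\kappa a+W)/2$. Fix two $C^\infty$ functions on $[0,\infty)$:

- $\chi$, with $0\le\chi'\le1$, $\chi(t)=t$ on $[0,2]$, and $\chi$ constant on $[3,\infty)$;
- $\zeta$, convex, with $\zeta=0$ on $[0,1]$ and $\zeta'=1$ on $[2,\infty)$.

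For $R>0$, define

$$\pi(x):=R\,\chi\Big(\frac{\|x\|}R\Big)\frac x{\|x\|},\qquad g(x):=(\Gamma+\tau)R\,\zeta\Big(\frac{\|x\|}R\Big),$$

with $\pi(\mathbf 0):=\mathbf 0$. Then $\pi(x)=x$ for $\|x\|\le2R$, $\|\pi(x)\|\le3R$, and the Jacobian of $\pi$ has norm at most one. The second derivatives of $\pi$ and $g$ tend to zero as $R\to\infty$, uniformly in $x$ and $n$. Also, $\nabla g(x)=\vartheta(x)x$ with $0\le\vartheta(x)\le(\Gamma+\tau)/R$.

Consider the problem with objective function $f\circ\pi+g$ and constraint functions $c_{il}\circ\pi$. Choose $R$, independently of $n$ and $U$, so large that this problem belongs to $\mathscr P(2\kappa,\Delta)$ and $4a\sqrt N(\Gamma+\tau)/R\le\tau/2$.

Let $x$ be one of its $(\tau/2,\varepsilon)$-first-order points. If $\|x\|\ge2R$, then the gradient of the Lagrangian has norm at least $(\Gamma+\tau)-\Gamma=\tau$, which is impossible. Thus, $\pi$ is the identity near $x$, and the component of this gradient along $u_i$ is $r_i+\vartheta(x)u_i^Tx$.

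The proof of Lemma 4.2 uses the size of the gradient only in (4.4), and only for a block of indices on which $u_i^Tx\le z_i<4a$. For such a block, of length $L\le N$, we now have

$$-\sum_{i=j}^qr_i\le\frac\tau2\sqrt L+4a\vartheta(x)L\le\tau\sqrt L .$$

So (4.4) remains valid, and $z_N(\pi(x))=z_N(x)\ge2a$.

By the chain rule, a query of the new problem at $x_k$ can be answered from a query of $(\mathrm P_U)$ at $\pi(x_k)$. Therefore, the points $\pi(x_k)$ are generated by an $\varepsilon$-active method for $(\mathrm P_U)$, and they are bounded by $3R$. By Lemma 4.4(b), for suitable $n$ and $U$, with probability at least $3/4$ we have $z_N(\pi(x_k))\le\varepsilon/2<2a$ for all $k\le K$. □

The last result of this section shows that additional smoothness does not help a deterministic method. Here, the gap is measured on the feasible set.

**Theorem 4.3.** *Let Assumption 4.1 hold. For every deterministic $\varepsilon$-active method, there is a quadratic program with Hessian $-\kappa I$, constraint gradients of norm at most one, a bounded feasible set containing $\mathbf 0$, and LICQ at every point, with the following two properties. The objective function varies by at most $10\Delta$ on the feasible set, and every $x_k$ satisfying (4.8) is at distance at least $\frac12\sqrt{\Delta/\kappa}$ from all $(\tau,\varepsilon)$-KKT points.*

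*Proof.* Let $u_1,\dots,u_{2N}$ be an orthonormal basis of $\mathbb R^{2N}$, and define $z_0,\dots,z_{2N}$ as before. Consider

$$\begin{aligned}\min_x\ \ &-\frac\kappa2\sum_{i=1}^{2N}z_i^2\\ \text{s.t.}\ \ &c_{i1}(x)\ge0\quad(1\le i\le N),\\ &z_i+2\varepsilon\ge0,\quad4a+\varepsilon-z_i\ge0\quad(1\le i\le2N).\end{aligned}$$

The point $\mathbf 0$ is feasible. On the feasible set, the objective function varies by at most $\kappa N(4a+\varepsilon)^2\le20\kappa Na^2\le10\Delta$.

To verify LICQ, call an index *anchored* if it is $0$ or if one of its bounds is active. The active gradients can be dependent only if two anchored indices are joined by a chain of active constraints $c_{i1}$. Along such a chain, $z_i$ decreases by a positive multiple of $4\varepsilon$. But anchored coordinates take the values $4a$, $4a+\varepsilon$ and $-2\varepsilon$, no two of which differ by such a multiple. Hence, LICQ holds.

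Next, suppose that a $(\tau,\varepsilon)$-KKT point has $z_i<2a$ for some $i\le N$. Choose $j,k,q$ and $M$ as in Lemma 4.2. At this point, $z_{i-1}-z_i\le6\varepsilon$ and $z_i\ge-3\varepsilon$ for $1\le i\le N$. Thus, $z_{j-1}\ge4a$ and (4.6) holds, which gives $M\ge T/4$. At most two of $z_j,\dots,z_q$ are negative, and their sum is at least $-4\varepsilon$. The multipliers of the upper bounds vanish on this block, and those of the lower bounds can only decrease the components of the gradient of the Lagrangian. Summing these components as in (4.4), we get

$$\kappa aM\le\kappa(2aM-4\varepsilon)\le\kappa\sum_{i=j}^qz_i\le\tau\sqrt{M+2T}\le3\tau\sqrt M .$$

This gives $\kappa a\sqrt T\le6\tau$, contrary to (4.1). So all $(\tau,\varepsilon)$-KKT points satisfy $z_i\ge2a$ for $i\le N$.

Finally, build the basis as in Lemma 4.4(a). The objective function equals $-\frac\kappa2\|x+4\varepsilon\sum_{i=1}^T(T-i)u_i\|^2$, and so it is fixed from the start. If $u_i$ has not been chosen by the end of stage $k$, then $z_i(x_k)=0$, and both bound constraints on $z_i$ have values exceeding $\varepsilon$. The replies are therefore again independent of later choices, and (4.7) holds. The distance estimate follows as in Theorem 4.1. □

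## 5. OPTIMAL COMPLEXITY AND CONSEQUENCES

Let $\mathscr N$ be the least $k$ for which some $\varepsilon$-active method, possibly randomized, has the following property: on every problem in $\mathscr P(\kappa,\Delta)$, with probability at least $1/2$, one of $x_0,\dots,x_k$ is a $(\tau,\gamma)$-first-order point of $p$.

For large tolerances, we use the following case of [4, Theorem 2]. Consider the $C^\infty$ functions, in arbitrary dimension, that have a $\kappa$-Lipschitz gradient and satisfy $f(\mathbf 0)-\inf f\le\Delta$. On this class, every randomized method with access to all derivatives needs $\Omega(\kappa\Delta/\tau^2)$ queries in the worst case to find, with probability at least $1/2$, a point with $\|\nabla f(x)\|\le\tau$. The constant is absolute.

**Theorem 5.1.** *There are absolute constants $C_0,C_1,C_2>0$ with the following property. Let $\kappa,\Delta,\tau,\gamma>0$ and $\varepsilon\ge0$, with $\kappa\Delta\ge C_0\tau^2$. Put*

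$$\bar\varepsilon:=\max\{\varepsilon,\gamma\},\qquad\mathscr K:=\frac{\kappa\Delta}{\tau^2}\max\Big\{1,\Big(\frac\tau{\kappa\bar\varepsilon}\Big)^{2/3}\Big\}.$$

*Then*

$$C_1\mathscr K\le\mathscr N\le C_2\big(\mathscr K+\log(\bar\varepsilon/\gamma)\big),$$

*and the upper bound is achieved by a deterministic method.*

*Proof.* An $\varepsilon$-active method is $\bar\varepsilon$-active, and a $(\tau,\gamma)$-first-order point is a $(\tau,\bar\varepsilon)$-first-order point. If $\kappa\bar\varepsilon\le\tau$, then the lower bound follows from Theorem 4.2, applied with $(\kappa/2,2\tau,\bar\varepsilon)$ in place of $(\kappa,\tau,\varepsilon)$. Otherwise, it follows from the result of [4] just quoted, by taking the single constant constraint $c_1\equiv\bar\varepsilon+1$.

If $\gamma\le\varepsilon$, then the upper bound follows from Theorem 3.1, because

$$\log\Big(1+\frac\tau{\kappa\gamma}\Big)\le\log\big(1+\xi^{3/2}\big)+\log\frac\varepsilon\gamma .$$

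If $\gamma>\varepsilon$, then we apply Algorithm 1 to the constraints $c_i+\gamma/2\ge0$, with its activity and constraint tolerances both equal to $\gamma/2$. The shifted problem belongs to $\mathscr P(\kappa,\Delta)$. The algorithm needs $\nabla c_i$ only where $c_i\le0$, so it is $\varepsilon$-active for the original problem. The multipliers of its output vanish where $c_i>0$ and equal one where $c_i<-\gamma$. Hence, the output is a $(\tau,\gamma)$-first-order point of $p$, and it is found after $\mathscr O(\mathscr K)$ queries. □

We now turn to the algorithm of [1]. As stated there, it reduces its activity tolerance in line 6 until the approximate active and violated sets agree with the exact ones. It therefore differentiates $c_i$ only at points where $c_i\le0$. Suppose that its free choices, such as the Hessian approximations, penalty parameters and dropped indices, are made deterministically from the evaluated data. Then, started at $\mathbf 0$, it is a deterministic $0$-active method, and the following result applies to it.

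**Corollary 5.1.** *Let $0<\tau\le10^{-2}$, and consider a deterministic $0$-active method on the problems in $\mathscr P(1,1)$ that have affine constraints and satisfy LICQ everywhere.*

(a) *For every $\gamma\in(0,\tau]$, there is a problem on which the method evaluates more than $\tau^{-4/3}\gamma^{-2/3}/800$ points before it finds a $(\tau,\gamma)$-critical point. For $\gamma=\tau^2$, this bound is $\tau^{-8/3}/800$, and all constraint gradients can be taken linearly independent. The same holds for every deterministic $\gamma$-active method.*

(b) *For every $k$, there is a problem on which $x_0,\dots,x_k$ are all at distance at least $1/2$ from every $(\tau,0)$-critical point.*

*Proof.* For (a), apply Theorem 4.1 with $\varepsilon=\gamma$, noting that $\tau^2\ge10^3\tau^4$. For (b), apply it with $\varepsilon\in(0,\tau]$ so small that (4.8) holds. □

The choice $\gamma=\tau^2$ is natural for this algorithm, since its acceptance test [1, (2.25)] adds the squared norm of the projected gradient to the first power of the constraint residual. In contrast with Corollary 5.1, Algorithm 1 with $\varepsilon=\tau$ and $\gamma=\tau^2$ needs only $\mathscr O(\tau^{-2})$ queries on $\mathscr P(1,1)$. Its output is $(\tau,\tau^2)$-critical and lies within $\tau^2$ of a $(\tau,0)$-critical point.

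When the feasible set is fully known, second-order methods reach approximate first-order criticality in $\mathscr O(\tau^{-3/2})$ evaluations for objective functions with Lipschitz Hessians [8]. The next corollary shows that a deterministic $\varepsilon$-active method can find $(\tau,\varepsilon)$-KKT points at this rate, independently of $n$ and $m$, only if $\varepsilon=\Omega(\sqrt\tau)$.

**Corollary 5.2.** *Let $0<\tau\le\varepsilon$ and $\Delta\ge10^4\tau\varepsilon$. For every deterministic method with activity tolerance at most $\varepsilon$, there is a quadratic program as in Theorem 4.3, with Hessian of norm at most one, on which the method evaluates more than $\Delta/(800\tau\varepsilon)$ points before it finds a $(\tau,\varepsilon)$-KKT point.*

*Proof.* Apply Theorem 4.3 with $\kappa=\tau/\varepsilon$. □

## 6. CONCLUDING REMARKS

The worst-case evaluation complexity of methods that differentiate only violated and nearly active constraints was determined on the class $\mathscr P(\kappa,\Delta)$. The bounds agree up to an absolute constant, with an extra additive logarithm when the final constraint tolerance is smaller than the activity tolerance. Since the lower bounds depend only on the information used, they cannot be avoided by changing the Hessian approximations, the penalty update or the line search. They can be avoided by an activity tolerance of order $\tau/\kappa$, which restores the order $\tau^{-2}$.

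Only evaluations were counted, and subproblem (TR) is in general more expensive than the projected subproblems of [1]. Moreover, the numbers of variables and constraints in the hard problems grow as the tolerances decrease. The optimal dependence on a prescribed number of nonlinear constraints was not determined.
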